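# Sharp Multiplicity Corrections for Finite-Sample Inference on Ranks with Multinomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazylik, Mogstad, Romano, Shaikh and Wilhelm (2024) construct finite-sample confidence sets for the ranks of $p$ multinomial categories by applying a Bonferroni or Holm correction to exact conditional binomial tests. We determine, as $p\to\infty$, how far the common level of these tests can be raised while controlling the familywise error rate for every sample size and probability vector. For a two-sided confidence set for one rank, the largest valid level is $p^{-\log 2+o(1)}$. The Bonferroni and Holm sets have worst-case non-coverage of exact order $p^{-\delta}(\log p)^{-1/2}$, where $\delta=0.086\ldots$ is the Erdős–Tenenbaum–Ford constant. Dunnett's normal calibration has worst-case coverage tending to zero. For $\lfloor p^\gamma\rfloor$ ranks, we find the largest valid level up to a constant factor. In the two-sided case it exceeds the Bonferroni level by a power of $p$ if $\gamma<2\log 2-1$, and by a factor of order $\sqrt{\log p}$ otherwise. Finally, we consider upper bounds on one rank when a single other category is slightly less likely than the rest. We compare Holm's procedure, the best monotone function of the same p-values alone, and the best valid procedure. The sample sizes they need to detect the difference are asymptotically in the ratio $2:2\log 2:1$.

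## 1 Introduction

Counts are routinely turned into rankings. Parties are ordered by their support in a poll, products by purchases, and words by their frequency in a corpus. Many of the counts may be small, so it is attractive to describe the uncertainty in such a ranking without a normal approximation. Bazylik et al. (2024), henceforth BMRSW, do so by comparing categories in pairs with an exact conditional binomial test and then applying a Bonferroni or Holm correction. They show that the randomized version of each pairwise test is uniformly most powerful unbiased. The correction, however, ignores that the comparisons share counts. This paper asks how much can be gained by taking that dependence into account without giving up finite-sample validity.

Consider first a two-sided confidence set for the rank of one category out of $p$. Bonferroni's inequality leads to tests at a level of order $1/p$. For normal data, the calibration of Dunnett (1955) allows the much larger level $p^{-1/2+o(1)}$. We show that the largest level valid for all multinomial distributions is $p^{-\log 2+o(1)}$, where $\log 2=0.693\ldots$, and we find the second-order term.

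The obstruction is easy to describe. With slightly fewer than $\log p$ respondents per category, some category is empty while a typical one has about $\log p$ supporters. Comparing the two gives a p-value near $2^{-\log p}$. The main work is to prove that no other configuration is appreciably worse. We do so through a finite-sample inequality, which also gives the exact order of the worst-case non-coverage of the BMRSW confidence set.

Our second result covers $\lfloor p^\gamma\rfloor$ ranks at once. We determine the largest valid level up to a constant factor for each $\gamma\in(0,1]$, for lower, upper and two-sided bounds. For upper and two-sided bounds there is a phase transition at $\gamma=2\log 2-1$. Below it, the Bonferroni level can be raised by a power of $p$. From that point on it can be raised only by a factor of order $\sqrt{\log p}$, although normal theory suggests a polynomial gain for every $\gamma<1$.

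Our third result shows that the constant $\log 2$ is not an artifact of using a common level. In a local detection problem, it limits every upper confidence bound for a rank that is a monotone function of the BMRSW p-values alone. A comparison of Clopper–Pearson limits at unequal levels escapes this restriction and is first-order optimal in that problem.

The reduction of inference on ranks to multiple testing follows Mogstad et al. (2024) and BMRSW. Klein et al. (2020) compare confidence intervals, and Al Mohamad et al. (2022) use Tukey's method for normal data. Other finite-sample approaches include Hung and Fithian (2019), who verify the observed leaders, and Chandra and Xie (2025). Tarone (1990) and Koch and Hothorn (1999) adapt multiple tests to discrete data. To our knowledge, the largest valid level for the BMRSW tests has not been determined before.

Fan et al. (2007) ask how many tests can be calibrated by a normal approximation. In our setting each p-value is exact, and it is the normal model of their dependence that fails. Closest in technique are Arias-Castro and Wang (2015) and Donoho and Kipnis (2022), who show that sparse detection with Poisson counts behaves differently for means far above and far below $\log p$. The latter use exact binomial p-values, and $\log 2$ appears in their low-count boundary. Their p-values are independent, however, and their boundaries concern power.

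Section 2 introduces the problem and gives the results on the largest valid level. Section 3 treats general procedures. Appendix A develops the probability inequalities, and Appendix B contains the proofs of the theorems.

## 2 Main Results

### 2.1 Setup and Notation

Let $J\equiv\{1,\dots,p\}$ with $p\ge3$, and let $X$ be multinomial with parameters $n$ and $\theta$. The rank of category $j$ is $r_j\equiv1+\#\{k:\theta_k>\theta_j\}$. BMRSW test $H_{j,k}:\theta_j\le\theta_k$ with the p-value $\hat p_{j,k}\equiv q(X_j,X_k)$, where
$$q(x,y)\equiv P\{\mathrm{Bin}(x+y,1/2)\ge x\}.$$
The function $q$ is nonincreasing in $x$ and nondecreasing in $y$. Moreover, $q(x,0)=2^{-x}$, and $q(x,y)\le1/2$ implies $x>y$.

For categories of interest $J_0\subseteq J$, the relevant families of pairs are
$$I_{\rm up}\equiv\{(j,k)\in J_0\times J:j\ne k\},\quad I_{\rm low}\equiv\{(j,k)\in J\times J_0:j\neq k\},\quad I_{\rm two}\equiv I_{\rm up}\cup I_{\rm low}.$$
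After testing one of these families, one reports for each $j\in J_0$ the set
$$R_j\equiv\big\{1+\#\{k:H_{k,j}\text{ rejected}\},\ \dots,\ p-\#\{k:H_{j,k}\text{ rejected}\}\big\}.$$
These sets all cover the ranks whenever no true hypothesis is rejected.

Fix $\alpha\in(0,1)$. The worst-case familywise error rate at a common level $\beta$, and the largest valid level, are
$$\mathcal E_I(\beta)\equiv\sup_{n,\theta}P\{\hat p_{j,k}\le\beta\text{ for some }(j,k)\in I\text{ with }\theta_j\le\theta_k\},\qquad \beta^*_I\equiv\sup\{\beta:\mathcal E_I(\beta)\le\alpha\}.$$
We abbreviate the subscripts to up, low and two.

The Bonferroni level is $\alpha/|I|$. In the two-sided family, at most half of the p-values are $1/2$ or less. Holm's procedure for this family therefore lies between the tests with common levels $\alpha/|I|$ and $2\alpha/|I|$.

Throughout, $L\equiv\log p$ and $Q(t)\equiv t\log t-t+1$. We write $N_\lambda$ for a Poisson variable with mean $\lambda$ and $G_h$ for a gamma variable with integer shape $h$ and scale one. We set
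$$\Gamma_h(\lambda)\equiv P\{N_\lambda\ge h\}=P\{G_h\le\lambda\}.$$
The standard normal upper tail is $\bar\Phi\equiv1-\Phi$, and $z_u\equiv\bar\Phi^{-1}(u)$. Limits are taken as $p\to\infty$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants, which may depend on fixed parameters such as $\alpha$ and $\gamma$.

### 2.2 Marginal Confidence Sets

For a single category, the worst case over $n$ and $\theta$ nearly reduces to a one-dimensional maximization. Define
$$\rho_\lambda(x)\equiv P\{q(x,N_\lambda)\le\beta\},\qquad \Psi(\beta)\equiv\sup_{\lambda>0}E\big[\min\{1,(p-1)\rho_\lambda(N_\lambda)\}\big].$$

**Theorem 2.1.** *Let $|J_0|=1$, let $\beta\in(0,1)$, and let $h\ge1$ be an integer.*

*(i) We have $(1-e^{-1})\Psi(\beta)\le\mathcal E_{\rm up}(\beta)\le\Psi(\beta)+2\beta$.*

*(ii) If $\beta\le2^{-h}\Gamma_h(2L)$, then $\Psi(\beta)\le\Gamma_h(L)+p\,2^{-h}\{1-\Gamma_h(2L)\}$.*

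*(iii) If $\beta\ge2^{-h}$, then $\mathcal E_{\rm up}(\beta)\ge\Gamma_h(\lambda)\,[1-\exp\{-(p-1)e^{-\lambda}\}]$ for every $\lambda>0$.*

Part (iii) is the empty-category example. Parts (i) and (ii) hold for every $p$, and for large $p$ they show that this example is essentially the worst one.

**Theorem 2.2.** *Let $J_0=\{j\}$.*

*(i) We have $\beta^*_{\rm low}=p^{-1/2+o(1)}$. For $I=I_{\rm up}$ and $I=I_{\rm two}$,*
$$\log_2(1/\beta_I^*)=\log p+z_\alpha\sqrt{\log p}+O(\log\log p).$$

*(ii) The two-sided set $R_j$ of BMRSW, with either the Bonferroni or the Holm correction, satisfies*
$$\sup_{n,\theta}P\{r_j\notin R_j\}\asymp\frac{p^{-\delta}}{\sqrt{\log p}},\qquad \delta\equiv Q\Big(\frac1{\log2}\Big)=1-\frac{1+\log\log2}{\log2}=0.0860\ldots$$

The constant $\delta$ is known from the multiplication table problem (Ford, 2008). There too it arises from the probability that a Poisson variable exceeds its mean by the factor $1/\log2$.

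**Remark 2.1 (Dunnett's Calibration).** Let $Z_1,\dots,Z_p$ be independent standard normal variables. The $1-\alpha$ quantile of $\max_k(Z_j-Z_k)/\sqrt2$ is $(1+o(1))\sqrt L$, and the same holds with absolute values. This corresponds to the level $p^{-1/2+o(1)}$. Theorem 2.1(iii) with $h=\lceil0.8L\rceil$ and $\lambda=0.9L$ shows that $\mathcal E_{\rm up}\to1$ at that level. ∎

**Remark 2.2 (False Rejections and Coverage).** All our lower bounds on $\mathcal E_I$ use the uniform $\theta$. At that point, a rejection is a failure to cover the interval of tied ranks, the notion of coverage in Remark 2.1 of BMRSW.

When $J_0=\{j\}$, the lower bounds on $\mathcal E_{\rm up}$ also apply to non-coverage of $r_j$ itself. For fixed $n$, probabilities are continuous in $\theta$. Making $\theta_j$ slightly smaller than the rest gives $r_j=p$, which is excluded as soon as any $H_{j,k}$ is rejected. In particular, the worst-case coverage under Dunnett's calibration tends to zero. ∎

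**Remark 2.3 (Small $p$).** The exponents describe problems with many categories. They say little about a poll with ten parties, for which the relevant statement is Theorem 2.1(i). We have not carried out a numerical study. ∎

### 2.3 Simultaneous Confidence Sets

Let $\gamma_0\equiv Q(2)=2\log2-1=0.386\ldots$ For $\gamma\in(0,\gamma_0]$, let $\xi\in(1,2]$ solve $Q(\xi)=\gamma$.

**Theorem 2.3.** *Fix $\gamma\in(0,1]$ and let $|J_0|=\lfloor p^\gamma\rfloor$. Then*
$$\beta^*_{\rm low}\asymp p^{-(1+\sqrt\gamma)^2/2}\,(\log p)^{(1+\gamma)/(4\sqrt\gamma)}$$
*and*
$$\beta^*_{\rm up}\asymp\beta^*_{\rm two}\asymp\begin{cases}p^{-\xi\log2}\,(\log p)^{\log 2/(2\log\xi)}&\text{if }\gamma\le\gamma_0,\\[2pt] p^{-1-\gamma}\,(\log p)^{1/2}&\text{if }\gamma\ge\gamma_0.\end{cases}$$

The Bonferroni level is of order $p^{-1-\gamma}$, and $1+\gamma-\xi\log2=2Q(\xi/2)$. For upper and two-sided bounds, a polynomial improvement is therefore available exactly when $\gamma<\gamma_0$. For the ranks of all categories, the largest valid level is of order $\sqrt{\log p}/p^2$.

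Since the theorem holds for every $\alpha$, exceeding any of these orders by a factor that tends to infinity drives the worst-case familywise error rate to one.

**Remark 2.4 (Normal Theory).** A calculation as in Remark 2.1 gives the level $p^{-(1+\sqrt\gamma)^2/2+o(1)}$ for all three families. For upper and two-sided bounds, this is too large by a power of $p$ for every $\gamma<1$.

This is immediate if $\gamma\ge\gamma_0$. Otherwise put $\sigma=\sqrt\xi$. The second derivative of $Q(\sigma^2)$ is increasing, hence so is $Q(\sigma^2)/(\sigma-1)^2$. Evaluating this ratio at $\sigma=\sqrt2$ gives
$$1+\sqrt\gamma\le1+1.51(\sigma-1)<\sigma\sqrt{2\log2}\qquad\text{for }1\le\sigma\le\sqrt2.\quad∎$$

**Remark 2.5 (Known Sample Size).** For $|J_0|=1$ or $\gamma<1$, the conclusions about $\beta_{\rm up}^*$ and $\beta^*_{\rm two}$ remain true if the supremum over $n$ is replaced by any one $n\ge pL^2$. The examples in these cases use independent Poisson counts with mean $\lambda=O(L)$. Give $p-1$ categories probability $\lambda/n$ each, and give the remaining probability to a category outside $J_0$. By (A.3) below, the $p-1$ counts are within $O(1/L)$ of independent Poisson counts in total variation, which is negligible in the proofs. ∎

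## 3 Procedures without a Common Level

An upper confidence bound $U$ for $r_1$ is *valid* if $P\{r_1\le U\}\ge1-\alpha$ for all $n$ and $\theta$. We call $U$ a *monotone p-value bound* if it is a coordinatewise nondecreasing function of $(\hat p_{1,2},\dots,\hat p_{1,p})$ that does not otherwise depend on $X$ or $n$. This class includes the bounds from step-down and step-up procedures whose critical values depend only on $p$ and $\alpha$. It also includes bounds from closed testing with monotone combination tests. Control of the familywise error rate is not required.

To compare procedures, draw $K$ uniformly from $\{2,\dots,p\}$. Let $\theta_K=(1-\eta)\theta_1$, and let all other probabilities equal $\theta_1$. With $\mu\equiv n\theta_1$, suppose that $\eta>0$ and
$$\eta\to0,\qquad \mu\eta^2/\log p\to c\in(0,\infty).\tag{1}$$
For given $p$ and $\eta$, the constant $c$ is proportional to the sample size. Let $\Pi\equiv P\{U<p\}$, averaged over $K$, be the probability that the bound is informative.

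**Theorem 3.1.** *Suppose that (1) holds.*

*(i) For the Bonferroni and Holm bounds based on $I_{\rm up}$, we have $\Pi\to1$ if $c>4$ and $\Pi\to0$ if $c<4$.*

*(ii) If $c>4\log2$, then testing at the common level $\beta_{\rm up}^*/2$ gives $\Pi\to1$. If $c<4\log2$, then every sequence of valid monotone p-value bounds has $\limsup\Pi\le\alpha$.*

*(iii) Reject $H_{1,k}$ when the one-sided Clopper–Pearson lower limit for $\theta_1$ with error probability $\alpha/2$ exceeds the upper limit for $\theta_k$ with error probability $\alpha/(2p)$. The resulting bound is valid, and $\Pi\to1$ if $c>2$. If $c<2$, then every sequence of valid bounds has $\limsup\Pi\le\alpha$.*

In this problem, the BMRSW procedure asymptotically uses twice as many observations as necessary. Recombining its p-values monotonically reduces the factor to $2\log2=1.386\ldots$ and no further. The main content of the theorem is the impossibility statement in (ii). The one in (iii) is a standard sparse detection argument (Ingster and Suslina, 2003), included as a benchmark.

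**Remark 3.1 (Length).** The gain can be almost the entire length of the confidence set. Suppose instead that $\theta_k=(1-\eta)\theta_1$ for all $k\ge2$, and that (1) holds with $4\log2<c<4$. By (B.4) below, each p-value is $p^{-c/4+o_P(1)}$.

Only $o_P(p)$ p-values are then below $2\alpha/p$, which bounds Holm's first $\lfloor p/2\rfloor$ critical values. Holm's procedure therefore gives $U=p-o_P(p)$. The valid common level $\beta^*_{\rm up}/2$ gives $U=o_P(p)$. ∎

## Appendix A: Auxiliary Results

We use two published inequalities. The first is due to Zubkov and Serov (2013), building on work of Alfers and Dinges. Let $\mathrm{KL}$ be the Bernoulli relative entropy and put $b_k\equiv\operatorname{sgn}(k-nt)\{2n\,\mathrm{KL}(k/n,t)\}^{1/2}$. Then
$$\Phi(b_k)\le P\{\mathrm{Bin}(n,t)\le k\}\le\Phi(b_{k+1})\qquad\text{for }0\le k<n,\ 0<t<1.$$
Their bounds at the two endpoints are sharper and imply these, since $\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$. Define
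$$T(x,y)\equiv\operatorname{sgn}(x-y)\Big\{2x\log\frac{2x}{x+y}+2y\log\frac{2y}{x+y}\Big\}^{1/2},\qquad \omega_\nu(y)\equiv\operatorname{sgn}(y-\nu)\sqrt{2\nu Q(y/\nu)}.$$
The case $t=1/2$ and the Poisson limit give
$$\bar\Phi(T(x,y))\le q(x,y)\le\bar\Phi(T(x-1,y+1))\qquad(x\ge1),\tag{A.1}$$
$$\Phi(\omega_\nu(y))\le P\{N_\nu\le y\}\le\Phi(\omega_\nu(y+1)).\tag{A.2}$$

The second is a special case of Theorem 1 of Dümbgen and Wellner (2020). For $t<1$,
$$P\{\mathrm{Bin}(n,t)=s\}\le(1-t)^{-1}P\{N_{nt}=s\}\qquad\text{for all }s.\tag{A.3}$$

We also use three elementary facts. First, an integer $h$ is a median of $N_h$, so $\Gamma_h(w)\ge1/2$ for $w\ge h$. Second, merging two independent Poisson processes shows that $q(x,y)=P\{G_x\le G'_{y+1}\}$ for $x\ge1$, where the two gamma variables are independent. Third, Stirling's formula gives
$$P\{N_\lambda=k\}\asymp\lambda^{-1/2}e^{-\lambda Q(k/\lambda)}\tag{A.4}$$
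for $k/\lambda$ in a compact subset of $(0,\infty)$. If $k/\lambda$ also stays away from one, the tail beyond $k$ has the same order, by comparison with a geometric series.

The arguments rest on one extremal quantity. For $u,v\in(0,1)$, call a pair of nonnegative integers $(x,y)$ *$(u,v)$-attainable* if some $\lambda\ge0$ satisfies
$$P\{N_\lambda\ge x\}\ge u\quad\text{and}\quad P\{N_\lambda\le y\}\ge v.$$
Let $M(u,v)$ be the infimum of $q(x,y)$ over such pairs. It is nondecreasing in both arguments.

**Lemma A.1.** *Let $I=\{(j,k)\in A\times B:j\ne k\}$ with $|A|=a$ and $|B|=b$.*

*(i) If $\beta<M(u,v)$, then $\mathcal E_I(\beta)\le2au+2bv$.*

*(ii) If $M(u,v)<\beta\le1/2$, then $\mathcal E_I(\beta)\ge1-(1-u)^a-(1-v)^b$.*

*Proof.* (i) Replacing $n$ by $N_n$ turns $X_j$ into $N_{n\theta_j}$. Since $n$ is a median of $N_n$, each upper or lower tail probability of $X_j$ is at most twice that of $N_{n\theta_j}$. Outside an event of probability at most $2au+2bv$, the realized counts therefore satisfy
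$$P\{N_{n\theta_j}\ge x_j\}\ge u\ \text{ for all }j\in A,\qquad P\{N_{n\theta_k}\le x_k\}\ge v\ \text{ for all }k\in B.$$
If $\theta_j\le\theta_k$, the pair $(x_j,x_k)$ is then attainable with $\lambda=n\theta_j$, so $\hat p_{j,k}>\beta$.

(ii) Take a pair $(x,y)$, attainable at $\lambda$, with $q(x,y)<\beta$. Then $x>y$. Let $\theta$ be uniform and draw $n$ from the Poisson distribution with mean $p\lambda$, so that the counts are independent copies of $N_\lambda$. With at least the stated probability, $X_j\ge x$ for some $j\in A$ and $X_k\le y$ for some $k\in B$. Necessarily $j\ne k$, and the true hypothesis $H_{j,k}$ is rejected. An average over $n$ is at most the supremum. ∎

The next lemma is a form of the classical cut criterion (Karlin and Novikoff, 1963).

**Lemma A.2.** *Let the distribution functions $F$ and $\tilde F$ have positive continuous densities $f$ and $\tilde f$ on a common open interval, and suppose that $F(w)\ge\tilde F(w)$ at a point $w$ of that interval. If $f/\tilde f$ is quasi-convex, then $F\ge\tilde F$ to the left of $w$. If $f/\tilde f$ is quasi-concave, then $F\ge\tilde F$ to the right of $w$.*

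*Proof.* The difference $F-\tilde F$ vanishes at both ends of the interval. Suppose it is negative at some $v<w$. Then $f/\tilde f$ is below one somewhere to the left of $v$, above one somewhere in $(v,w)$, and at most one somewhere to the right of $w$. This contradicts quasi-convexity. For the second claim, reflect the line and exchange $F$ and $\tilde F$. ∎

The three parts of the following lemma correspond to the three rates in Theorem 2.3.

**Lemma A.3.** *(i) For an integer $h\ge1$ and $w>0$, every $(\Gamma_h(w),e^{-w})$-attainable pair satisfies $q(x,y)>2^{-h}\Gamma_h(2w)$.*

*(ii) For all real $s,t$, we have $M(\bar\Phi(s),\bar\Phi(t))\le\bar\Phi((s+t)/\sqrt2)$. If $s\ge t$, then also $M(\bar\Phi(s),\bar\Phi(t))\ge\frac12\bar\Phi((s+t)/\sqrt2)$.*

*(iii) If $0<\beta<1/2$ and $uv>3\beta/z_\beta$, then $M(u,v)\ge\beta$.*

*Proof.* (i) We may assume $x\ge1$. Let $\Lambda(t)\equiv-\log P\{G_{y+1}>t\}$ and $V\equiv\Lambda(G_x)$, so that $q(x,y)=E[e^{-V}]$. The density of $V$ at $v=\Lambda(t)$ is proportional to $t^{x-y-1}e^{-v}$. Writing $t=e^\tau$, the logarithm of its ratio to the density of $G_h$ is
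$$\text{constant}+(x-y-1)\tau-(h-1)\log\Lambda(e^\tau).$$
Now
$$\Lambda(e^\tau)=\int_{-\infty}^\tau\frac{e^{(y+1)\sigma}/y!}{\sum_{i=0}^ye^{i\sigma}/i!}\,d\sigma.$$
The integrand is log-concave, hence so is the integral. The log density ratio is therefore convex in $\tau$, and so quasi-convex in $v$.

Attainability at $\lambda$ means that $\Lambda(\lambda)\le w$ and $\Gamma_x(\lambda)\ge\Gamma_h(w)$. Thus the distribution function $F_V$ of $V$ satisfies $F_V(w)\ge\Gamma_h(w)$. Lemma A.2 gives $F_V\ge\Gamma_h$ on $(0,w]$, and clearly $F_V>\Gamma_h(w)$ beyond $w$. Hence
$$q(x,y)=\int_0^\infty e^{-v}F_V(v)\,dv>\int_0^\infty e^{-v}\,\Gamma_h(\min\{v,w\})\,dv=E[e^{-G_h};G_h\le w]=2^{-h}\Gamma_h(2w).$$

(ii) As $\lambda\to\infty$, the central limit theorem provides attainable pairs with $x=\lambda+(s+o(1))\sqrt\lambda$ and $y=\lambda-(t+o(1))\sqrt\lambda$. For these, $q(x,y)\to\bar\Phi((s+t)/\sqrt2)$, which proves the upper bound.

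For the lower bound we may assume $x>y$, since otherwise $q(x,y)>1/2$. Put $g(\tau)\equiv\Phi^{-1}(\Gamma_{y+1}(e^\tau))$. We first check that $g$ is convex, a comparison of the type studied by van Zwet (1964).

If $g$ were not convex, then $g-\ell$ would take the signs $-,+,-$ at three increasing points for some increasing affine function $\ell$. The function $\Phi\circ g-\Phi\circ\ell$ vanishes at $\pm\infty$, so its derivative would take the signs $-,+,-,+$ at four increasing points. This derivative has the sign of the log density ratio, which is a quadratic in $\tau$ minus $e^\tau$. Such a function has negative third divided differences, whereas the four signs force a positive one.

Let $V\equiv g(\log G_x)$, so that $q(x,y)=E[\bar\Phi(V)]$, and let $d\equiv s+t$. With $\phi=\Phi'$, the density of $V$ is proportional to $\exp\{(x-y-1)g^{-1}(v)\}\phi(v)$. Since $g^{-1}$ is concave, its ratio to $\phi(v-d)$ is log-concave.

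Attainability gives $F_V(t)\ge\bar\Phi(s)=\Phi(t-d)$. By Lemma A.2, $F_V(v)\ge\Phi(v-d)$ for $v\ge t$. Hence, for independent standard normal $Z_1,Z_2$,
$$q(x,y)=\int F_V(v)\phi(v)\,dv\ge\int_t^\infty\Phi(v-d)\phi(v)\,dv=P\{Z_1+Z_2\ge d,\ Z_2\ge t\}.$$
Because $t\le d/2$, this is at least $P\{Z_1+Z_2\ge d,\ Z_2\ge Z_1\}=\frac12\bar\Phi(d/\sqrt2)$.

(iii) Suppose that a pair attainable at $\lambda$ has $q(x,y)\le\beta$, and put $D\equiv x-y>0$. Let $B_s\sim\mathrm{Bin}(s,1/2)$. Conditioning two independent copies of $N_\lambda$ on their sum gives
$$uv\le\sum_{s\ge x}P\{N_{2\lambda}=s\}\,\psi(s),\qquad \psi(s)\equiv\begin{cases}P\{B_s\ge x\}&\text{if }s\le x+y,\\ P\{B_s\le y\}&\text{if }s\ge x+y.\end{cases}$$
For $x\le l\le s\le x+y$, and for $l\le y$ and $s\ge x+y$, respectively,
$$\frac{P\{B_{s-1}=l\}}{P\{B_s=l\}}\le\frac{2y}{x+y},\qquad \frac{P\{B_{s+1}=l\}}{P\{B_s=l\}}\le\frac{x+y+1}{2(x+1)}.$$
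Both bounds are at most $1-D/(2x)$. Since $\psi(x+y)\le\beta$, summing two geometric series gives $\sum_s\psi(s)\le4x\beta/D$.

Stirling's formula gives $P\{N_{2\lambda}=s\}\le(2\pi x)^{-1/2}$ for $s\ge x$. By (A.1) and the inequality $\log t\le t-1$,
$$z_\beta\le T(x,y)\le D\sqrt{2/(x+y)}\le D\sqrt{2/x}.$$
Together these yield $uv\le4\beta/(\sqrt\pi z_\beta)<3\beta/z_\beta$, a contradiction. ∎

The last lemma shows that small counts shift the p-values downward relative to the normal approximation, in both tails. Write $z(x,y)\equiv\bar\Phi^{-1}(q(x,y))$.

**Lemma A.4.** *Fix $C>0$. There are constants $c_1,C_1>0$ such that the following holds as $\nu\to\infty$, uniformly over integers $x,y$ with $|x-\nu|\le C\sqrt\nu$ and $0\le y\le4\nu$. With $\omega=\omega_\nu(y)$, we have $\omega_\nu(y+1)=\omega+o(1)$ and*
$$c_1\frac{\omega^2}{\sqrt\nu}-o(1)\le z(x,y)-\frac{x-\nu}{\sqrt{2\nu}}+\frac\omega{\sqrt2}\le C_1\frac{\omega^2}{\sqrt\nu}+o(1).$$

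*Proof.* We have $T(x,y)=\sqrt x\,T(1,y/x)$ and $\omega_\nu(y)=\sqrt\nu\,\omega_1(y/\nu)$. The functions $T(1,\cdot)$ and $\omega_1$ are smooth on $(0,5]$, with derivatives of order $|\log t|$ near zero. They are therefore Hölder continuous of order $3/4$ on $[0,5]$. A unit change in $x$ or $y$ thus changes $T$ and $\omega$ by $O(\nu^{-1/4})$. This proves the first claim and, by (A.1), gives $z(x,y)=T(x,y)+o(1)$.

The function $T(1,t)^2-Q(t)$ and its derivative vanish at $t=1$. Its second derivative is $(1-t)/\{t(1+t)\}$, so
$$T(1,t)^2-Q(t)=\int_1^t\frac{(t-s)(1-s)}{s(1+s)}\,ds\asymp(1-t)^3\qquad\text{on }[0,4].$$
Both $|T(1,t)|$ and $\sqrt{Q(t)}$ are of order $|1-t|$. It follows that $T(1,t)+\omega_1(t)/\sqrt2\asymp(1-t)^2$, that is,
$$T(\nu,y)+\omega/\sqrt2\asymp\omega^2/\sqrt\nu.$$

Finally, with $t=y/x$,
$$\sqrt x\,\partial_xT(x,y)=\frac{\log\{2/(1+t)\}}{T(1,t)}=\frac1{\sqrt2}+O(|1-t|).$$
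Integrating from $\nu$ to $x$ gives
$$T(x,y)=T(\nu,y)+\frac{x-\nu}{\sqrt{2\nu}}+O\Big(\frac{1+|\omega|}{\sqrt\nu}\Big).$$
For any fixed $\epsilon>0$, the remainder is at most $\epsilon\omega^2/\sqrt\nu+o(1)$ in absolute value. Taking $\epsilon$ small completes the proof. ∎

## Appendix B: Proofs of the Main Results

**Proof of Theorem 2.1.** Let $J_0=\{j\}$. As in Lemma A.1(ii), we may use independent Poisson counts with common mean $\lambda$ to bound $\mathcal E_{\rm up}$ from below. The error probability is then $E[1-\{1-\rho_\lambda(N_\lambda)\}^{p-1}]$, which gives the lower bound in (i). The event that $X_j\ge h$ and some other count is zero gives (iii).

For the upper bound in (i), put $t\equiv\theta_j$ and $\lambda\equiv nt$, and write $\Psi=\Psi(\beta)$. We may assume $t>0$. At most $1/t$ hypotheses are true, and each is rejected with probability at most $\beta$. This settles the case $t\ge\beta/(\Psi+2\beta)$.

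Otherwise $(1-2t)^{-1}\le(\Psi+2\beta)/\Psi$. For each $k\neq j$ with $\theta_k\ge t$, retain the observations in category $k$ independently with probability $t/\theta_k$. This gives a count $X_k'\le X_k$.

Given their sum, $(X_j,X'_k)$ have the same law as two independent copies of $N_\lambda$ given theirs. By (A.3), their joint mass function is at most $(1-2t)^{-1}$ times that of the two copies. A union bound therefore gives
$$P\{X_j=x\text{ and a false rejection occurs}\}\le\frac{P\{N_\lambda=x\}\min\{1,(p-1)\rho_\lambda(x)\}}{1-2t}.$$
Summing over $x$ proves (i).

For (ii), fix $\lambda$ and $w\ge L$. We claim that
$$P\{\rho_\lambda(N_\lambda)\ge e^{-w}\}\le\Gamma_h(w).$$
Let $x$ be the least integer with $\rho_\lambda(x)\ge e^{-w}$, and let $y$ be the largest integer with $q(x,y)\le\beta$. Then $P\{N_\lambda\le y\}=\rho_\lambda(x)\ge e^{-w}$. If the claim failed, $(x,y)$ would be $(\Gamma_h(w),e^{-w})$-attainable. Lemma A.3(i) would then give $q(x,y)>2^{-h}\Gamma_h(2w)\ge\beta$, a contradiction.

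By the claim,
$$E[\min\{1,p\,\rho_\lambda(N_\lambda)\}]\le\int_L^\infty e^{L-w}\Gamma_h(w)\,dw=\Gamma_h(L)+p\,E[e^{-G_h};G_h>L].$$
The last expectation equals $2^{-h}\{1-\Gamma_h(2L)\}$. ∎

**Proof of Theorem 2.2.** We begin with $I_{\rm low}$, for which $a=p$ and $b=1$ in Lemma A.1. For fixed $C>0$ and $v\in(0,1)$, Lemma A.3(ii) gives $M(C/p,v)=p^{-1/2+o(1)}$. Apply Lemma A.1(i) with $C=v=\alpha/4$, and Lemma A.1(ii) with $v-e^{-C}>\alpha$. This shows that $\beta^*_{\rm low}=p^{-1/2+o(1)}$.

Now take $u=p^{-1-\epsilon}$ and $v=p^{-\epsilon}$. The same lemmas give $\mathcal E_{\rm low}(p^{-\kappa})\le4p^{-\epsilon}$ for large $p$ whenever $\kappa>(\sqrt{1+\epsilon}+\sqrt\epsilon)^2/2$. In particular,
$$\mathcal E_{\rm low}(p^{-0.65})\le4p^{-0.01},\qquad\mathcal E_{\rm low}(p^{-0.95})\le4p^{-0.1}.\tag{B.1}$$

Next let $h/L$ lie in a compact subset of $(0,2)$. Then $\Gamma_h(2L)\ge1/2$, and
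$$p\,2^{-h}\{1-\Gamma_h(2L)\}\asymp p\,2^{-h}P\{N_{2L}=h\}=P\{N_L=h\}.$$
Theorem 2.1 therefore gives
$$\mathcal E_{\rm up}(2^{-h-1})\le\Gamma_h(L)+O(P\{N_L=h\})+2^{-h}.\tag{B.2}$$

(i) By the Berry–Esseen theorem, $\Gamma_h(\lambda)=\bar\Phi((h-\lambda)/\sqrt\lambda)+O(\lambda^{-1/2})$. For $h=\lceil L+z_\alpha\sqrt L+\log L\rceil$, the right side of (B.2) is at most $\alpha-c'L^{-1/2}\log L$ for some $c'>0$. Adding the first bound in (B.1) shows that $\beta^*_{\rm up}\ge\beta^*_{\rm two}\ge2^{-h-1}$ for large $p$.

Conversely, take $h=\lfloor L+z_\alpha\sqrt L-2\log L\rfloor$ and $\lambda=L-\log L$ in Theorem 2.1(iii). Then $\Gamma_h(\lambda)\ge\alpha+c'L^{-1/2}\log L$, and the second factor is $1-O(1/p)$. Hence $\beta^*_{\rm up}\le2^{-h}$ for large $p$.

(ii) Both procedures lie between the tests with common levels $\alpha/\{2(p-1)\}$ and $\alpha/(p-1)$. If $h=L/\log2+O(1)$, then (A.4) gives
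$$\Gamma_h(L)\asymp P\{N_L=h\}\asymp p^{-\delta}L^{-1/2}.$$
Choose such an $h$ with $2^{-h-1}\ge\alpha/(p-1)$. Since $\delta<0.1$, (B.1) and (B.2) yield
$$\mathcal E_{\rm two}\big(\alpha/(p-1)\big)=O(p^{-\delta}L^{-1/2}),\tag{B.3}$$
which proves the upper bound. For the lower bound, choose such an $h$ with $2^{-h}\le\alpha/\{2(p-1)\}$. Then apply Theorem 2.1(iii) with $\lambda=L$, followed by the perturbation in Remark 2.2. ∎

**Proof of Theorem 2.3.** Let $a\equiv\lfloor p^\gamma\rfloor$. By Lemma A.1, $\beta^*_{\rm up}$ lies between two values of $M(C/a,C/p)$, one with $C=\alpha/4$ and one with $1-2e^{-C}>\alpha$. The same holds for $\beta^*_{\rm low}$ and $M(C/p,C/a)$. It suffices to find the orders of these quantities for fixed $C>0$.

*The family $I_{\rm low}$.* Let $s\equiv z_{C/p}$ and $t\equiv z_{C/a}$, so that $s\ge t$. The usual expansion of normal quantiles gives
$$t=\sqrt{2\gamma L}-\frac{\log L}{2\sqrt{2\gamma L}}+O(L^{-1/2}),$$
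and the same expression with $\gamma=1$ for $s$. Hence
$$\frac{(s+t)^2}4=(1+\sqrt\gamma)^2\Big(\frac L2-\frac{\log L}{4\sqrt\gamma}\Big)+O(1).$$
By Lemma A.3(ii), $M(C/p,C/a)\asymp L^{-1/2}e^{-(s+t)^2/4}$, which is the stated order. The same lemma shows that $M(C/a,C/p)\le2M(C/p,C/a)$.

*The family $I_{\rm up}$ with $\gamma\le\gamma_0$.* Put $w\equiv\log(p/C)$, and let $h$ be the largest integer with $\Gamma_h(w)\ge C/a$. By (A.4), $wQ(h/w)+\frac12\log L=\gamma L+O(1)$. Since $Q'(\xi)=\log\xi$,
$$h=\xi L-\frac{\log L}{2\log\xi}+O(1).$$
In particular, $h+1\le2w$ for large $p$, even when $\xi=2$.

The pair $(h,0)$ is attainable with $\lambda=w$, so $M(C/a,C/p)\le2^{-h}$. In the other direction, $\Gamma_{h+1}(w)<C/a$, so Lemma A.3(i) gives
$$M(C/a,C/p)\ge2^{-h-1}\Gamma_{h+1}(2w)\ge2^{-h-2}.$$
The quantity $2^{-h}$ has the stated order.

*The family $I_{\rm up}$ with $\gamma>\gamma_0$.* If $\gamma=1$, then $I_{\rm up}=I_{\rm low}$, so suppose $\gamma<1$. For a small constant $c'>0$, Lemma A.3(iii) gives $M(C/a,C/p)\ge c'\sqrt L/(ap)$.

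For the reverse inequality, note that $Q(1+t)/Q(1-t)$ tends to $1$ as $t\downarrow0$ and to $\gamma_0$ as $t\uparrow1$. Choose $t\in(0,1)$ at which this ratio equals $\gamma$, and set $\lambda\equiv L/Q(1-t)$. Let $x$ be the largest integer with $P\{N_\lambda\ge x\}\ge C/a$, and let $y$ be the smallest with $P\{N_\lambda\le y\}\ge C/p$. By (A.4),
$$x=(1+t)\lambda+O(\log L),\qquad y=(1-t)\lambda+O(\log L),$$
and $P\{N_\lambda=x\}\asymp1/a$ and $P\{N_\lambda=y\}\asymp1/p$. Moreover, $P\{N_{2\lambda}=x+y\}\asymp L^{-1/2}$. As $y/x$ stays away from one, the binomial tail is of the order of its first term:
$$q(x,y)\asymp\binom{x+y}{x}2^{-x-y}=\frac{P\{N_\lambda=x\}P\{N_\lambda=y\}}{P\{N_{2\lambda}=x+y\}}\asymp\frac{\sqrt L}{ap}.$$

*The family $I_{\rm two}$.* We have $\mathcal E_{\rm up}\le\mathcal E_{\rm two}\le\mathcal E_{\rm up}+\mathcal E_{\rm low}$. The orders found above do not depend on $\alpha$, and the order for $I_{\rm up}$ is at most that for $I_{\rm low}$. Applying them at $\alpha$ and at $\alpha/2$ completes the proof. ∎

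**Proof of Theorem 3.1.** By (1), $\mu/L\to\infty$ and $\eta\sqrt\mu\to\infty$. Also $X_1=\mu+O_P(\sqrt\mu)$ and $X_K=(1-\eta)\mu+O_P(\sqrt\mu)$. Since $T(1,t)\sim(1-t)/\sqrt2$ near $t=1$, (A.1) gives
$$\hat p_{1,K}=p^{-c/4+o_P(1)}.\tag{B.4}$$

The Bonferroni and Holm procedures reject something exactly when the smallest p-value is at most $\alpha/(p-1)$. Thus (B.3) and (B.4) prove (i). Theorem 2.2(i) and (B.4) prove the first claim of (ii).

For both impossibility statements we use the continuity argument of Remark 2.2. It shows that every valid $U$ satisfies
$$P\{U<p\}\le\alpha\quad\text{at the uniform }\theta,\text{ for every }n.\tag{B.5}$$

*The second claim of (ii).* We construct data with small counts that are almost indistinguishable from uniform data, yet whose p-values are all at most those of $X$.

Choose $\zeta\in(0.8,1)$ with $c<4\zeta\log2$, put $\lambda\equiv\zeta L$, and fix $\epsilon\in(0,1)$. Given $K$, let $Y$ have independent coordinates, with $Y_1\sim N_{\lambda+\epsilon\sqrt\lambda}$, with $Y_K=0$, and with $Y_k\sim N_\lambda$ otherwise.

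After averaging over $K$, the likelihood ratio of $(Y_2,\dots,Y_p)$ with respect to independent copies of $N_\lambda$ is
$$e^\lambda\,\#\{k\ge2:Y_k=0\}/(p-1).$$
Its variance is at most $e^\lambda/(p-1)\to0$. By Pinsker's inequality, $Y_1$ is within $\epsilon$ of $N_\lambda$ in total variation. Independent copies of $N_\lambda$ are uniform multinomial given their sum, so (B.5) implies
$$P\{U(Y)<p\}\le\alpha+\epsilon+o(1).\tag{B.6}$$

We now couple $X$ and $Y$ conditionally on $K$. Run independent Poisson processes with rates $\theta_1,\dots,\theta_p$, and let $X$ be their counts at the $n$th arrival overall. With probability tending to one, this arrival occurs between the times $n^\pm\equiv n\pm p^{1/4}\sqrt n$. In that case $X_1\le X_1^+$ and $X_k\ge X_k^-$, where the superscripts denote counts at those two times.

The variables $X_1^+$ and $X_k^-$, $k\notin\{1,K\}$, are independent and Poisson. Their means are $\mu^\pm\equiv n^\pm\theta_1=\mu+o(\sqrt\mu)$. Represent them as quantile transforms of independent standard normal variables $Z_1$ and $Z_k$. Define $Y_1$ and $Y_k$ as quantile transforms of the same normal variables.

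Choose a constant $C$ so that, with probability at least $1-\epsilon-o(1)$, the inequalities above hold, $|Z_1|\le C$, and $\max_k|Z_k|\le\sqrt{2L}$. We work on this event. The central limit theorem gives
$$X_1^+=\mu^-+(Z_1+o(1))\sqrt{\mu^-},\qquad Y_1=\lambda+(Z_1+\epsilon+o(1))\sqrt\lambda.$$

Let $y$ be the quantile transform of $Z_k$ for a Poisson mean $\nu\in\{\lambda,\mu^-\}$. By (A.2), $Z_k\le\omega_\nu(y+1)$. This rules out $y=0$ when $\nu=\mu^-$, because $\mu/L\to\infty$. If $y\ge1$, then also $\omega_\nu(y-1)\le Z_k$. This forces $y\le4\nu$, because $0.8\,Q(3.5)>1$. The first claim of Lemma A.4 then gives $\omega_\nu(y)=Z_k+o(1)$.

The second claim of that lemma now shows that, uniformly in $k\notin\{1,K\}$,
$$z(X_1,X_k)\le z(X_1^+,X_k^-)\le\frac{Z_1-Z_k}{\sqrt2}+\frac{C_1Z_k^2}{\sqrt{\mu^-}}+o(1),\tag{B.7}$$
$$z(Y_1,Y_k)\ge\frac{Z_1+\epsilon-Z_k}{\sqrt2}+\frac{c_1Z_k^2}{\sqrt\lambda}-o(1)\qquad\text{if }Y_k\ge1.\tag{B.8}$$

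We claim that $q(Y_1,Y_k)\le q(X_1,X_k)$ for all $k\ge2$, apart from a further event of vanishing probability. There are three cases.

- If $k\ne K$ and $Y_k\ge1$, the claim follows from (B.7), (B.8) and $\mu^-/\lambda\to\infty$.
- If $k\ne K$ and $Y_k=0$, then $q(Y_1,0)=2^{-Y_1}=p^{-\zeta\log2+o(1)}$. The right side of (B.7) is at most $(1+o(1))\sqrt L$, so $q(X_1,X_k)\ge p^{-1/2-o(1)}$. The claim follows because $\zeta\log2>1/2$.
- If $k=K$, the claim follows from (B.4), because $\zeta\log2>c/4$.

Monotonicity now gives $U(Y)\le U(X)$ with probability at least $1-\epsilon-o(1)$. By (B.6), $\Pi\le\alpha+2\epsilon+o(1)$. Since $\epsilon$ was arbitrary, (ii) follows.

*Part (iii).* Validity follows from a union bound over the $p$ confidence limits. If $c>2$, choose $\epsilon\in(0,1)$ with $c(1-\epsilon)^2>2$, and put $\theta'\equiv(1-\epsilon\eta)\theta_1$.

Since $(X_1-n\theta')/\sqrt\mu\to\infty$ in probability, Chebyshev's inequality shows that the lower limit for $\theta_1$ exceeds $\theta'$ with probability tending to one. By Chernoff's bound, the lower tail of $\mathrm{Bin}(n,\theta')$ at $X_K$ is, with probability tending to one, at most
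$$\exp\Big\{-\frac{(n\theta'-X_K)^2}{2n\theta'}\Big\}=p^{-c(1-\epsilon)^2/2+o_P(1)}.$$
The upper limit for $\theta_K$ is therefore below $\theta'$ with probability tending to one, and $\Pi\to1$.

Finally, let $c<2$ and choose $\kappa\in(c/2,1)$. The likelihood ratio of the model with $K=k$ with respect to the uniform model is
$$\ell_k\equiv(1-\eta)^{X_k}(1+\eta\theta_1)^n.$$
When $K=k$, a Taylor expansion gives $\log\ell_k=(c/2+o_P(1))L$. Put $\tilde\ell_k\equiv\min\{\ell_k,p^\kappa\}$. Under the uniform model it follows that
$$E[\ell_k-\tilde\ell_k]\le P\{\ell_k>p^\kappa\mid K=k\}\to0,\qquad \operatorname{Var}(\tilde\ell_k)\le p^\kappa.$$

Each $\tilde\ell_k$ is nonincreasing in $X_k$, and one multinomial count is stochastically decreasing in another. The covariances of the $\tilde\ell_k$ are therefore nonpositive, and their average has variance at most $p^\kappa/(p-1)\to0$. Hence the average of the $\ell_k$ tends to one in mean. The mixture over $K$ thus approaches the uniform model in total variation, and (B.5) gives $\Pi\le\alpha+o(1)$. ∎
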